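\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\begin{document}

\begin{center}
{\bf\large Ranking Alternatives by the Shapley Value: A Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract}. Kondratev and Mazalov rank candidates by the Shapley
value of a game in which every coalition plays against its complement.
We give a short proof of their main theorem on this procedure.
Monotonicity is read off the signs of the coefficients in the definition
of the Shapley value. The strong Condorcet property and unanimity then
follow by turning one candidate into a twin of another, and the Condorcet
property is immediate. The majority rule is proved with ties allowed,
which is also what the original argument gives; without ties it is false
for three or more candidates. The same method yields their second theorem,
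on five related characteristic functions.

\bigskip

{\large\bf 1. Introduction}
\medskip

This paper deals with elections in which every voter orders all the
candidates and the ballots must be merged into one ranking. A reasonable
procedure should respect a unanimous opinion, should not punish a
candidate for gaining support, and should follow pairwise majorities when
they give a clear verdict. We verify such requirements for a procedure
that comes from cooperative game theory. Several earlier ideas are relevant.

In {\bf the cooperative approach} (Kondratev, Mazalov 2015), a coalition
of candidates and its complement each nominate one member, and the two
nominees face a majority vote. The value of this matrix game is the worth
of the coalition, and candidates are ordered by the Shapley value
(Shapley 1953). The original proof of the properties of this ranking has
two independent parts. Monotonicity rests on a four-case estimate involving
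the candidate who moves up, the one who moves down and a third one.
Unanimity and the strong Condorcet property rest on comparing the payoff
matrices of the coalitions $S\cup x$ and $S\cup y$. A later paper
(Kondratev, Mazalov 2020) applies power indices to simple games built from
tournaments; our comparisons concern the proof of 2015.

{\bf The difference formula} expresses the gap between the Shapley values
of $x$ and $y$ as a positive combination of the numbers
$v(S\cup x)-v(S\cup y)$. It is the standard tool for comparing two players
(see, e.g., Bubboloni, Moretti 2026, Lemma~1). It can replace the four-case
estimate, but it has to be derived first, and this replacement leaves the
second part of the proof as it was.

{\bf Coalitional monotonicity} (see Young 1985) says that raising the worth
of a coalition does not hurt its members. Our only lemma combines this idea
with the equal treatment of players. It also follows from the difference
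formula, and we do not claim it as new.

{\bf The passage from a tie to an inequality}, by symmetry first and
monotonicity second, is familiar from the characterization of simple
majority voting (May 1952).

The present proof follows only the candidate who moves up, and lets all
its pairwise results improve at once in an arbitrary matrix. In this
generality monotonicity needs just a look at signs, and it contains the
second part of the original proof: a candidate who dominates $y$ is an
improved twin of $y$. Thus the four-case estimate, the difference formula
and the matching of $S\cup x$ with $S\cup y$ are all dispensed with.
One claim of the original theorem, the majority rule, needs a
qualification: it is true only if ties are allowed, unless there are just
two candidates.

\bigskip

{\large\bf 2. The procedure and its properties}
\medskip

Let $A$ be a set of $m\geq2$ candidates, and let each of $n\geq2$ voters
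submit a linear order on $A$. For $i\neq j$, the entry $h(i,j)$ of
{\bf the tournament matrix} counts the ballots with $i$ above $j$. Put
$H(i,j)=1$, $1/2$ or $0$ according as $h(i,j)$ is greater than, equal to or
less than $n/2$; thus $H(i,j)+H(j,i)=1$. We say that $i$ \emph{beats} $j$ if
$H(i,j)=1$. All matrices below are nonnegative and have no diagonal entries.

{\bf Example~1.} Take four candidates, $s\geq1$ ballots $a>b>c>d$ and
$t\geq1$ ballots $d>a>b>c$, so that $n=s+t$. This is the four-candidate
form of Examples~2--4 in (Kondratev, Mazalov 2015).

\begin{center}
{\small\textit{The tournament matrix in Example~1.}\\
\vspace{3mm}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $a$ & $b$ & $c$ & $d$\\ \hline
$a$ & & $n$ & $n$ & $s$\\ \hline
$b$ & 0 & & $n$ & $s$\\ \hline
$c$ & 0 & 0 & & $s$\\ \hline
$d$ & $t$ & $t$ & $t$ & \\ \hline
\end{tabular}}
\end{center}

A procedure gives each candidate a score. The rank of a candidate is one
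plus the number of candidates with a strictly greater score. The following
properties are at issue.

{\bf Unanimity.} If $x$ is above $y$ on every ballot, then $x$ scores at
least as much as $y$.

{\bf The Condorcet property.} A Condorcet winner, i.e., a candidate who
beats all the others, has a strictly greater score than any of them.

{\bf Monotonicity.} Moving $x$ one place up on one ballot does not worsen
its rank. Equivalently, moving it one place down does not improve its rank.

Say that $x$ \emph{covers} $y$ if $x$ beats $y$, everyone beaten by $y$ is
beaten by $x$, and everyone who beats $x$ beats $y$.

{\bf The strong Condorcet property.} If $x$ covers $y$, then $x$ scores at
least as much as $y$.

{\bf The majority rule.} Add $k$ copies of a ballot $a_1>\dots>a_m$ to any
fixed profile. Then the scores of $a_1,\dots,a_m$ are nonincreasing for all
large $k$. The rule holds \emph{strictly} if they are strictly decreasing
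for all large $k$.

The wording of the last property in (Kondratev, Mazalov 2015) suggests the
strict form. For their main theorem, however, it is deduced from the strong
Condorcet property, which gives only weak inequalities. We settle both forms.

The scores will be Shapley values. For a real function $f$ on the subsets
of $A$, these are
\begin{equation}\label{sh}
\varphi_x(f)=\sum_{K\subseteq A\setminus x}
\frac{|K|!\,(m-|K|-1)!}{m!}\,\bigl(f(K\cup x)-f(K)\bigr),\qquad x\in A.
\end{equation}
The formula is linear in $f$ and treats all names of candidates alike.
We call a coalition \emph{proper} if it is neither $\emptyset$ nor $A$.

\bigskip

{\large\bf 3. Characteristic function given by the majority game}
\medskip

For a matrix $M$ and a proper coalition $K$, let
\begin{equation}\label{val}
v_M(K)=\max_p\min_q\sum_{i\in K}\sum_{j\in A\setminus K}M(i,j)\,p_iq_j,
\end{equation}
where $p$ and $q$ range over the probability vectors on $K$ and
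$A\setminus K$. Put $v_M(\emptyset)=0$ and $v_M(A)=1$. The characteristic
function of Kondratev and Mazalov is $v=v_H$. The definition makes sense
whether or not $M$ comes from ballots. Since $p_iq_j\geq0$, the number
$v_M(K)$ is a nondecreasing function of the entries in the block
$K\times(A\setminus K)$.

\medskip
\noindent{\bf Lemma~1.} \textit{Suppose that, for proper coalitions $K$,
we have $g(K)\geq0$ when $x\in K$ and $g(K)\leq0$ when $x\notin K$. Then
$\varphi_x(g)\geq\varphi_z(g)$ for every $z\neq x$, strictly if
$g(\{x\})>0$.}

\textsl{Proof.}
By (\ref{sh}), the number $g(K)$ enters the Shapley values of all members
of $K$ with one and the same positive coefficient, and those of all
outsiders with one and the same negative coefficient. So $\emptyset$ and $A$
contribute equally to everyone. For a proper $K$, candidate $x$ has the
larger coefficient if $g(K)>0$ and the smaller one if $g(K)<0$. Hence every
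coalition contributes at least as much to $x$ as to $z$, and $\{x\}$
contributes strictly more if $g(\{x\})>0$. \hfill$\square$

\medskip
\noindent{\bf Theorem~1} (Kondratev, Mazalov 2015, with the form of the
majority rule made explicit){\bf.} \textit{The function $v$ is nonnegative
and monotone under inclusion. The ranking by $\varphi(v)$ satisfies
unanimity, monotonicity, the Condorcet property, the strong Condorcet
property and the majority rule with ties allowed. The majority rule holds
strictly if and only if $m=2$.}

\textsl{Proof.}
The values of $v$ lie in $[0,1]$. Enlarging $K$ gives the maximizer in
(\ref{val}) more strategies and the minimizer fewer, so $v$ is monotone.

\emph{Monotonicity.} Say that $M$ arises from $M'$ by \emph{promoting} $x$
if the entries of row $x$ weakly increase, those of column $x$ weakly
decrease, and nothing else changes. The block $K\times(A\setminus K)$ misses
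column $x$ when $x\in K$, and misses row $x$ when $x\notin K$. Therefore
Lemma~1 applies to $g=v_M-v_{M'}$ and gives
\begin{equation}\label{gap}
\varphi_x(v_M)-\varphi_z(v_M)\ \geq\ \varphi_x(v_{M'})-\varphi_z(v_{M'})
\qquad\text{for all } z.
\end{equation}
Moving $x$ up on a ballot promotes $x$ in $H$. By (\ref{gap}), nobody
overtakes $x$.

\emph{The strong Condorcet property.} If $x$ covers $y$, then $M=H$ satisfies
\begin{equation}\label{dom}
M(x,y)\geq M(y,x),\quad M(x,j)\geq M(y,j),\quad M(j,x)\leq M(j,y)
\end{equation}
for all $j\neq x,y$. Form $M'$ by replacing the entry on the left of each
inequality by the entry on its right. In $M'$ the candidates $x$ and $y$ are
twins: exchanging their names leaves the matrix unchanged. Hence
$\varphi_x(v_{M'})=\varphi_y(v_{M'})$. But $M$ arises from $M'$ by promoting
$x$, so (\ref{gap}) gives $\varphi_x(v_M)\geq\varphi_y(v_M)$.

\emph{Unanimity.} If $x$ is above $y$ on all ballots, then $h(x,y)=n$ and
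$h(x,j)\geq h(y,j)$ for $j\neq x,y$. Thus $x$ covers $y$.

\emph{The Condorcet property and the majority rule.} If $x$ is a Condorcet
winner, then row $x$ of $H$ consists of ones and column $x$ of zeros.
So $v(K)$ is $1$ when $x\in K$ and $0$ otherwise. By (\ref{sh}), candidate
$x$ scores $1$ and all the others score $0$. In particular, once more than
$n$ ballots $a_1>\dots>a_m$ are added to a profile of $n$ ballots, the scores
of $a_1,\dots,a_m$ are $1,0,\dots,0$. This sequence is nonincreasing, and it
is strictly decreasing exactly when $m=2$. \hfill$\square$

\medskip
{\bf Remark.} Inequality (\ref{gap}), and the implication from (\ref{dom})
to $\varphi_x\geq\varphi_y$, used only two features of (\ref{val}). The worth
of a proper coalition $K$ is a nondecreasing function of the block
$K\times(A\setminus K)$, and the construction ignores the names of the
candidates. Both conclusions therefore remain true when (\ref{val}) is
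replaced by
$$
\max_{i\in K}\min_{j\notin K}M(i,j)\qquad\text{or}\qquad
\sum_{i\in K}\min_{j\notin K}M(i,j),
$$
whatever worth is given to $A$. With the first expression, $M=H$ and
$v(A)=1$, the rest of the proof is unchanged as well. This gives the
pure-strategy version of Theorem~1.

\bigskip

{\large\bf 4. Other rankings based on the tournament matrix}
\medskip

Kondratev and Mazalov consider five more functions. On proper coalitions
they are
$$
u(K)=v_h(K),\qquad v_1(K)=\max_{i\in K}\min_{j\notin K}h(i,j),
$$
$$
v_r(K)=\sum_{i\in K}\min_{j\notin K}M_r(i,j),\qquad r=2,3,4,
$$
where $M_2=H$, $M_3=hH$ (the entrywise product) and $M_4=h$. All five vanish
at $\emptyset$. As in their tables, $u(A)=v_1(A)=n$, and an empty minimum is
$1$ in $v_2$ and $n$ in $v_3,v_4$. They compare the resulting rankings with
three classical ones. The Borda and Copeland scores are the row sums of $h$
and $H$, and the maximin scores are the row minima of $h$.

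\medskip
\noindent{\bf Theorem~2} (Kondratev, Mazalov 2015){\bf.} \textit{The functions
$u,v_1,\dots,v_4$ are nonnegative and monotone, and $v_2,v_3,v_4$ are
superadditive. Their Shapley rankings and the three classical rankings behave
as in the table, where ``no'' means that a counterexample exists. For the
majority rule, ``yes'' holds strictly and ``no'' holds even with ties
allowed.}

\begin{center}
{\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Property & $u$, $v_1$, maximin & $v_2$, Copeland & $v_3$ & $v_4$, Borda\\ \hline
Unanimity & yes & yes & yes & yes\\ \hline
Monotonicity & yes & yes & yes & yes\\ \hline
Majority rule & no & yes & yes & yes\\ \hline
Condorcet & yes & yes & yes & no\\ \hline
Strong Condorcet & no & yes & no & no\\ \hline
\end{tabular}}
\end{center}

The proof is in the Appendix. Example~1 supplies all the negative entries.

\bigskip

{\large\bf 5. Conclusion}
\medskip

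Promoting a candidate can only help the coalitions that contain it and can
only harm the others. Hence it cannot reduce the candidate's lead in the
Shapley value over any rival. Applied to a changed ballot, this observation
gives monotonicity. Applied to a pair of twins, it gives the strong Condorcet
property and unanimity. The other ranking properties in Theorem~1 come from
the fact that a Condorcet winner receives the entire worth of the game.

\bigskip

{\bf References}.

1. Kondratev AYu, Mazalov VV (2015) The Ranking Problem of Alternatives as a
Cooperative Game, arXiv:1511.04437.

2. Shapley LS (1953) A Value for $n$-Person Games, \textit{Contributions to
the Theory of Games II}, Princeton University Press. Pp.~307--317.

3. Kondratev AYu, Mazalov VV (2020) Tournament Solutions Based on Cooperative
Game Theory, \textit{International Journal of Game Theory}, vol.~49.
Pp.~119--145.

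4. Bubboloni D, Moretti S (2026) Comparison Games and Ranking of Players,
arXiv:2606.31955.

5. Young HP (1985) Monotonic Solutions of Cooperative Games,
\textit{International Journal of Game Theory}, vol.~14. Pp.~65--72.

6. May KO (1952) A Set of Independent Necessary and Sufficient Conditions for
Simple Majority Decision, \textit{Econometrica}, vol.~20, no.~4. Pp.~680--684.

\newpage

\begin{center}
\Large\bf Appendix
\end{center}

\textsl{Proof of Theorem~2.}

Nonnegativity is clear, and $u,v_1$ are monotone for the same reason as $v$.
For $i\in K$, the term $\min_{j\notin K}M_r(i,j)$ is nonnegative and does not
decrease when $K$ grows. Summing over $i$ shows that $v_2,v_3,v_4$ are
monotone and superadditive.

\emph{Monotonicity, unanimity and the strong Condorcet property.} For fixed
$n$, each of $h$, $H$ and $hH$ is obtained by applying a nondecreasing
function to the entries of $h$. So moving $x$ up on a ballot promotes $x$ in
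all three matrices, and a unanimous preference for $x$ over $y$ gives
(\ref{dom}) in all three. Covering gives (\ref{dom}) in $H$. The Remark now
proves the positive entries of these three rows for the Shapley rankings.
For the classical scores, note that promoting $x$ weakly raises row $x$ and
weakly lowers every other row, while (\ref{dom}) matches each entry of row
$y$ with an entry of row $x$ that is at least as large.

\emph{The Condorcet property.} Let $x$ be a Condorcet winner. Put
$\theta=n/2$ for $f=u,v_1$, and $\theta=0$ for $f=v_2,v_3$. For a proper $K$,
row $x$ shows that $f(K)>\theta$ if $x\in K$, and column $x$ shows that
$f(K)\leq\theta$ if $x\notin K$. Subtracting $\theta$ from all values of $f$
does not change (\ref{sh}), so the strict part of Lemma~1 applies. Moreover,
$x$ is the only candidate with Copeland score $m-1$, and the only one with
maximin score above $n/2$.

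\emph{The majority rule.} For $S\neq\emptyset$, let $e_S(K)=1$ if
$S\subseteq K$ and $e_S(K)=0$ otherwise. The Shapley value of $e_S$ is $1/|S|$
on $S$ and $0$ elsewhere (Shapley 1953).

Add $k$ ballots $a_1>\dots>a_m$ to a profile of $n$ ballots. As $k\to\infty$,
the matrices $H$, $hH/(n+k)$ and $h/(n+k)$ of the new profile tend to the
matrix $T$ with $T(a_i,a_j)=1$ for $i<j$ and $0$ for $i>j$. Hence $v_2$,
$v_3/(n+k)$ and $v_4/(n+k)$ all tend to $\sum_{r=1}^m e_{\{a_1,\dots,a_r\}}$:
in the limit, $a_r$ contributes $1$ to $K$ exactly when $K$ contains $a_r$
and all its predecessors. The Shapley value of $a_i$ in this game is
$\sum_{r=i}^m1/r$, and its row sum in $T$ is $m-i$. Both decrease strictly in
$i$. By continuity, the strict majority rule holds for $v_2,v_3,v_4$, Borda
and Copeland.

\emph{The negative entries.} Consider Example~1. If a proper coalition
contains $a$, then row $a$ is dominant in its block, and its minimum is $n$
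or $s$ according as $d$ is in the coalition or not. If the coalition does not
contain $a$, then column $a$ is dominant for the minimizer, and its maximum
is $t$ or $0$ according as $d$ is in the coalition or not. Thus
$$
u=v_1=s\,e_a+t\,e_d.
$$
Reading the minima in the four rows of $h$ gives
$$
v_4=(s\,e_a+t\,e_{ad})+(s\,e_{ab}+t\,e_{abd})+(s\,e_{abc}+t\,e_A)
+(t\,e_d+s\,e_A).
$$
For $s>t$, the matrix $hH$ is $h$ with row $d$ replaced by zeros, so $v_3$ is
obtained by replacing the last bracket with $n\,e_A$. By linearity we get the
following scores.

\begin{center}
{\small\textit{Scores in Example~1.}\\
\vspace{3mm}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $(s,t)$ & $a$ & $b$ & $c$ & $d$\\ \hline
$u$, $v_1$, maximin & any & $s$ & 0 & 0 & $t$\\ \hline
$v_3$ & $(2,1)$ & 66/12 & 36/12 & 20/12 & 22/12\\ \hline
$v_4$ & $(2,3)$ & 89/12 & 47/12 & 23/12 & 81/12\\ \hline
Borda & $(2,3)$ & 12 & 7 & 2 & 9\\ \hline
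\end{tabular}}
\end{center}

In the first line, $d$ stays above $c$ however many ballots $a>b>c>d$ are
added. So $u$, $v_1$ and maximin violate the majority rule. For $s>t$,
candidate $c$ covers $d$, so the first two lines violate the strong Condorcet
property. For $(s,t)=(2,3)$, candidate $d$ is the Condorcet winner and covers
$a$, yet scores less than $a$ in the last two lines. So $v_4$ and Borda
violate both Condorcet properties. \hfill$\square$

\end{document}
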